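# Iterative Partial Maximization When the Maximum Need Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide the canonical parameters of a regular exponential family into at least two groups, and maximize the likelihood over one group at a time, in cyclic order. We assume only that these partial maxima exist. We show that the group sizes guarantee convergence of the likelihood to its supremum if and only if there are two groups and one of them is a single parameter. For all other sizes we give an explicit lattice family in which the algorithm fails from every starting value.

For the same sizes, except possibly three or four groups of size one, it can also fail with bounded statistics, from a suitable starting value. On the other hand, it succeeds for all sizes under a condition on the tails of the fitted statistics, which holds in log-concave and Gaussian families.

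*Key words*: Coordinate ascent, exponential families, information projection, non-existence of the maximum likelihood estimate.

## 1. INTRODUCTION

Many likelihood functions are maximized by adjusting one group of parameters at a time. Jensen, Johansen & Lauritzen (1988, 1991) called this *iterative partial maximization* (IPM), and proved that it converges in any regular exponential family in which the maximum likelihood estimate exists. They singled out prior knowledge of existence and uniqueness as their most serious assumption. The algorithm itself needs much less, since it can be run as soon as the partial maxima exist. Indeed the gamma example of their preprint has no maximum likelihood estimate, see Example 1 below.

Without an estimate, the natural requirement is that *the likelihood should tend to its supremum*. If the supremum is finite, the fitted distributions then converge to the generalized estimate of Csiszár & Matúš (2008). It is also the hypothesis on which Eck & Geyer (2021) base their inference for observations on the boundary.

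For finite sample spaces the requirement is met, by Theorem 3.2 of Csiszár (1975) on cyclic I-projections. On general spaces there are results under additional conditions, see Bhattacharya (2006) and, for two prescribed marginals, Rüschendorf (1995) and Nutz & Wiesel (2023). Dudík, Schapire & Telgarsky (2022) treat smooth convex functions without a minimizer, with coordinates chosen greedily. In the negative direction, the example of Powell (1973) is not convex, and that of Bolte & Pauwels (2022) concerns the convergence of the iterates rather than of the values. Neither is an exponential family.

We determine exactly which group sizes make the assumption of existence superfluous (Sections 2 and 3). In particular, maximization over one parameter at a time always works with two parameters, but may fail from every starting value with three. In Section 4 we show that failure requires the fitted statistics to develop arbitrarily heavy tails. In Section 5 we show that bounded statistics are no protection: the likelihood equations may then hold in the limit although the likelihood stays away from its supremum. Two cases with bounded statistics remain undecided.

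## 2. EXPONENTIAL FAMILIES

Let $\mu$ be a measure on $R^k$ which is not concentrated on an affine hyperplane. By a translation we take the observation to be $x=0$. The reciprocal likelihood and its logarithm are then

$$K(\theta)=1/L(\theta)=\int e^{\theta\cdot y}\mu(dy),\qquad f=\log K .$$

We assume that the family is regular, that is, $D=\{K<\infty\}$ is open and non-empty. Under $\theta$ the statistic $X$ has density $\exp\{\theta\cdot y-f(\theta)\}$.

Let the coordinates be divided into groups $I_1,\dots,I_b$ of sizes $k_1,\dots,k_b$, where $b\ge2$. Our standing assumption is that

$$0\text{ is interior to the convex support of }X_I\text{ for each group }I. \tag{A}$$

Fixing the parameters outside $I$ gives a regular family for $X_I$. By Barndorff-Nielsen (1978, Chapter 9), (A) therefore says precisely that all partial maxima exist. They are unique and are determined by $\nabla_IK=0$, that is, by $E_\theta X_I=0$. By the implicit function theorem they depend continuously on the fixed parameters.

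Starting from $\theta_0\in D$ we visit the groups cyclically, and let $\theta_n$ be the result of the $n$th partial maximization. We write $f_n=f(\theta_n)$, and $P_n$, $p_n$, $E_n$ for the corresponding distribution, density and expectation. The algorithm *succeeds* if $L(\theta_n)\to\sup L$, finite or not, and *fails* otherwise.

The Hellinger distance $\rho(m,n)$ between $P_m$ and $P_n$ bounds $|P_m(B)-P_n(B)|$ for all events $B$, and

$$\rho(m,n)^2=\int(\sqrt{p_m}-\sqrt{p_n})^2d\mu\le f_m+f_n-2f\{(\theta_m+\theta_n)/2\}, \tag{2.1}$$

since the integral equals $2-2e^{-\Delta/2}$, where $\Delta$ is the right-hand side. Thus success with $\sup L<\infty$ implies that $P_n$ converges in total variation.

THEOREM 1. *(i) If $b=2$ and $\min(k_1,k_2)=1$, the algorithm succeeds in every regular family satisfying (A), from every starting value.*

*(ii) For any other group sizes there is a measure on $Z^k$ with an atom at the observation, satisfying (A) and having $D=R^k$, for which the algorithm fails from every starting value.*

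*Proof of (i).* Write $\theta=(s,\xi)$ with $s$ real, and consider the iterates just after the maximizations over $\xi$.

Suppose first that they have a limit point $\theta^*$. It lies in $D$ by Fatou's lemma, and we can argue as Jensen et al. do. By continuity, a full cycle started at $\theta^*$ leaves $f$ unchanged. By uniqueness, neither step moves $\theta^*$. Hence $\nabla f(\theta^*)=0$ and $f_n\to\min f$.

Suppose next that $|\theta_n|\to\infty$. By (A) and compactness of the unit sphere, there are a bounded set $B$ and $\delta>0$ such that $\mu\{y\in B: e\cdot y>\delta\}\ge\delta$ for all unit vectors $e$ in the $\xi$-coordinates. Therefore

$$f(s,\xi)\ge\delta|\xi|-C(1+|s|),$$

so $|s_n|\to\infty$. Say that $s_n\to+\infty$ along a subsequence. The profile $\phi(s)=\inf_\xi f(s,\xi)$ is convex, and $\phi(s_n)=f_n$ is bounded above. Hence $\phi$ is non-increasing, and $f_n\to\inf\phi=\inf f$. ∎

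*Example 1.* In Example 2 of Jensen et al. (1988), $y_1,\dots,y_m$ are independent gamma observations with separate shapes $\beta_i$ and a common rate $\lambda$, and the algorithm alternates between $\beta$ and $\lambda$. With $\beta_i=\lambda y_i$, Stirling's formula shows that the likelihood is of order $\lambda^{m/2}$ as $\lambda\to\infty$, so there is no maximum. But (A) holds and the sizes are $(m,1)$. The algorithm therefore drives the likelihood to infinity, and so reveals that no estimate exists.

We shall repeatedly enlarge an example by multiplying $K$ by a factor $(e^{-\tau}+1+e^{\tau})/3$ for each new coordinate $\tau$. Such a coordinate may join an old group or a new one. It is set to zero at its first visit, after which its factor equals one, and it never affects the other coordinates. For part (ii) it is thus enough to treat the sizes $(1,1,1)$ and $(2,2)$.

## 3. FAILURE FROM EVERY STARTING VALUE

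Put $M_j=10j^3$ and

$$\Psi(s,q)=\sum_{j\ge1}\exp\{M_j(s-4q-q/j-j)\}.$$

The series converges everywhere. It acts as a barrier near the curve $s=4q+2\sqrt q$, and the barrier becomes steeper as $q$ grows. Its partial derivatives satisfy $\Psi_q\le-4\Psi_s<0$, and $\Psi_s$ is increasing in $s$.

LEMMA 1. *Let $q\ge9$, $u\le0$, $u'\le0$ and $\Psi(v-u,q)\le1$. If*

$$e^{q-v}=\Psi_s(v-u,q),\qquad e^{u'}=\Psi_s(v-u',q), \tag{3.1}$$

*then*

$$4q\le v-u\le4q+3\sqrt q,\qquad u-u'\le110/\sqrt q .$$

*Proof.* Let $s=v-u$. The term of $\Psi$ with $j=\lceil\sqrt q\rceil$ is at most one, so $s\le4q+3\sqrt q\le5q$. Hence $v\le5q$ and $\Psi_s(s,q)\ge e^{-4q}$.

Whenever $s-4q\le q/(2j)$, the $j$th term of $\Psi_s$ is at most $e^{-5q}M_je^{-M_j}$. Such terms add up to less than $\frac12e^{-4q}$. If $s<4q$, all terms would be of this kind, so $s\ge4q$.

All terms with $j\le\sqrt q/6$ are of this kind. The terms with $j>\sqrt q/6$ therefore add up to at least $\frac12e^{-4q}$, and they have $M_j\ge q^{3/2}/22$. If $u-u'>0$, it follows that

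$$1\ge e^{u'}\ge\tfrac12e^{-4q}\exp\{(u-u')q^{3/2}/22\},$$

which gives the last assertion. ∎

*Proof of Theorem 1(ii).* For the sizes $(1,1,1)$ take

$$K(q,v,u)=1+e^{-q}+e^{q-v}+e^u+\Psi(v-u,q), \tag{3.2}$$

with the coordinates visited in the order $q,v,u$. This is the Laplace transform of a measure on $Z^3$ with an atom at $0$. It tends to infinity in both directions along each coordinate, so (A) holds. Along the ray with direction $(1,2,-1)$ it tends to its infimum $1$.

Suppose that $K\to1$ along the iteration, and let $(q_n,v_n,u_n)$ now denote the values after cycle $n$. Then $q_n\to\infty$, $u_n\to-\infty$ and $\Psi\to0$. The equations for $v_n$ and $u_n$ are (3.1) with $(q,v,u,u')=(q_n,v_n,u_{n-1},u_n)$. Lemma 1 thus applies for large $n$, and gives

$$u_{n-1}-u_n\le110/\sqrt{q_n}. \tag{3.3}$$

We show that $q_n$ eventually grows geometrically. Then (3.3) contradicts $u_n\to-\infty$.

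Since $\Psi_q<0$, the equation for $q$ gives $e^{q-v}>e^{-q}$, so

$$q_{n+1}>v_n/2\ge2q_n+u_{n-1}/2. \tag{3.4}$$

There are arbitrarily large $n$ with $u_n<u_{n-1}$. For these, (3.1) and the monotonicity of $\Psi_s$ give

$$u_{n-1}>u_n>q_n-v_n\ge-3q_n-3\sqrt{q_n}-u_{n-1}.$$

When $q_n\ge225$ this implies

$$u_{n-1}\ge-1.6\,q_n. \tag{3.5}$$

Now (3.4) and (3.5) give $q_{n+1}\ge1.2\,q_n$, and (3.3) gives $u_n\ge-1.6\,q_n-8\ge-1.6\,q_{n+1}$. So (3.5) persists, and with it the geometric growth.

For the sizes $(2,2)$ add $e^{q-w}+e^{w-7q}$ to (3.2), and use the groups $(q,v)$ and $(u,w)$. The function tends to infinity as either group tends to infinity, so (A) holds. The infimum $1$ is approached in the direction $(1,2,-1,4)$.

The equations for $v$ and $u$ are unchanged, so success again implies (3.3). The equation for $w$ gives $w_n=4q_n$, and that for $q$ is

$$e^{q-w}-e^{-q}=7e^{w-7q}-e^{q-v}-\Psi_q .$$

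It holds simultaneously with $e^{q-v}=\Psi_s$, so its right-hand side is positive. Thus $q_{n+1}>w_n/2=2q_n$, and we have the same contradiction. ∎

*Remark.* In (3.2), $L(\theta)$ is the probability of the observation. The generalized estimate gives it probability one, whereas the algorithm always converges to a smaller value. Each increase in $q$ pushes the barrier back, but $v$ uses up almost all the room before $u$ is visited.

## 4. A CONDITION ON THE TAILS

We now allow arbitrary group sizes. Let $I(n)$ be the group fitted in step $n$, and put $\|Z\|_n=(E_nZ^2)^{1/2}$. Suppose that there is a constant $\kappa$ such that

$$\|Z\|_n\le\kappa\,E_n|Z|\quad\text{for all }n\ge1\text{ and all linear functions }Z\text{ of }X_{I(n)}. \tag{T}$$

This involves each group separately, and only just after it has been fitted. It says nothing about the dependence between groups. By Hölder's inequality it holds if the kurtosis of these variables stays bounded.

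LEMMA 2. *Suppose that $f_n\to f_\infty>-\infty$ and that a subsequence of $P_n$ converges in total variation to a distribution with mean zero. Then $f_\infty=\inf f$.*

*Proof.* We may assume that $p_n\to p_\infty$ almost everywhere. At points where the limit is positive, $\theta_n\cdot y=\log p_n(y)+f_n$ converges. It then converges on their linear span, to a linear function $\theta^*\cdot y$. Thus $\log p_\infty=\theta^*\cdot X-f_\infty$ almost surely under the limit distribution. For every $\theta$, Jensen's inequality gives

$$f(\theta)\ge E_\infty(\theta\cdot X-\log p_\infty)=f_\infty .\qquad ∎$$

THEOREM 2. *In a regular family satisfying (A), every run of the algorithm which satisfies (T) succeeds, whatever the group sizes.*

The proof uses a cycle in which little progress is made, a device which Sakai (1995) applied to orthogonal projections.

*Proof.* There is nothing to prove if $f_n\to-\infty$. Assume therefore that the numbers $\varepsilon_n=f_{n-1}-f_n$ are summable, and put $S_m=\sum_{l>m}\varepsilon_l$. Constants $C$ depend only on $\kappa$ and $b$. Since $\theta_n$ minimizes $f$ on the line through $\theta_{n-1}$ and $\theta_n$, (2.1) gives

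$$\rho(n-1,n)^2\le\varepsilon_n. \tag{4.1}$$

By (T) and the Paley–Zygmund inequality, each linear function $Z$ of $X_{I(n)}$ satisfies

$$P_n\{|Z|\ge\|Z\|_n/(2\kappa)\}\ge2\eta,\qquad\eta=1/(8\kappa^2).$$

This has two consequences. First, if $I(l)=I(n)$ and $\rho(l,n)\le\eta$, the same event has $P_l$-probability at least $\eta$, whence

$$\|Z\|_n\le C\|Z\|_l. \tag{4.2}$$

Secondly, $Z_n=(\theta_n-\theta_{n-1})\cdot X$ satisfies $E_n(e^{-Z_n}-1+Z_n)=e^{\varepsilon_n}-1$. As $e^{-z}-1+z\ge\min(z^2,1)/3$, we get for large $n$

$$\|Z_n\|_n^2\le C\varepsilon_n. \tag{4.3}$$

We claim that if $m$ is large and all distances between $P_m,\dots,P_n$ are at most $\eta$, then

$$\rho(m,n)^2\le CS_m. \tag{4.4}$$

For $n-m<b$ this follows from (4.1). Otherwise choose a set $J$ of $b$ consecutive indices in $\{m+1,\dots,n\}$ with

$$e=\sum_{j\in J}\varepsilon_j\le2bS_m/(n-m).$$

Let $p_*=\min_{j\in J}p_j$, and let $Q$ be the probability measure with density proportional to $p_*$. For $j\in J$,

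$$E_j(1-p_*/p_j)^2\le4\int(\sqrt{p_j}-\sqrt{p_*})^2d\mu\le4\sum_{i\in J}\rho(i,j)^2\le4b^2e .$$

In particular $\int p_*d\mu\ge\frac12$ for large $m$, and so

$$E_j(dQ/dP_j-1)^2\le16b^2e. \tag{4.5}$$

For $m<l\le n$ take the $j\in J$ with $I(j)=I(l)$. Then $E_jZ_l=0$, and the Cauchy–Schwarz inequality with (4.5), (4.2) and (4.3) gives

$$|E_QZ_l|\le C\sqrt{e\,\varepsilon_l}\le C(e+\varepsilon_l).$$

Now fix $j\in J$ and put $\bar\theta=(\theta_m+\theta_n)/2$. Then $(\bar\theta-\theta_j)\cdot X=\frac12\sum_{m<l\le n}\pm Z_l$. Also, $E_Q\log(dQ/dP_j)$ is at most the left-hand side of (4.5). Jensen's inequality therefore gives

$$f(\bar\theta)-f_j\ge E_Q\{(\bar\theta-\theta_j)\cdot X\}-E_Q\log(dQ/dP_j)\ge-C\{(n-m)e+S_m\}\ge-CS_m .$$

Together with (2.1) this proves (4.4).

Take $m$ so large that $\sqrt{S_m}$ and the bound $\sqrt{CS_m}$ from (4.4) are at most $\eta/4$. If $\rho(m,l)\le\eta/4$ for $m\le l<n$, then $\rho(m,n)\le\eta/2$ by (4.1). So (4.4) applies and improves this to $\eta/4$. By induction (4.4) holds for all $n>m$, and hence $P_n$ converges in total variation.

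Along the steps which fit a given group $I$, the mean of $X_I$ is zero, and its second moments are bounded by (4.2). The limit therefore has mean zero, and Lemma 2 applies. ∎

*Example 2.* If $Z$ is a polynomial of degree at most $d$ in a random vector with a log-concave density, then $(EZ^2)^{1/2}\le C_dE|Z|$, where $C_d$ depends only on $d$, see Carbery & Wright (2001). With $d=1$, (T) holds whenever $\mu$ has a log-concave density. With $d=2$, it holds in regular Gaussian models given by linear restrictions on the concentration matrix. In these families the algorithm succeeds for every grouping which satisfies (A).

## 5. BOUNDED STATISTICS

If $\mu$ has bounded support and $f_n$ is bounded below, then $E_nX\to0$. This follows from (4.1), which did not use (T), since every group has been fitted within the last $b$ steps. By Lemma 2, the algorithm can then fail only if $P_n$ has no limit point in total variation. We show that this does occur.

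THEOREM 3. *Let the group sizes be as in Theorem 1(ii), but different from $(1,1,1)$ and $(1,1,1,1)$. Then there are a measure with bounded support and an atom at the observation, satisfying (A), and a starting value such that*

$$\lim L(\theta_n)\le\tfrac12\sup L<\infty .$$

*The fitted means converge to the observation, but no subsequence of $P_n$ converges in total variation.*

The last sentence follows from the preceding remarks. By enlargement, and a cyclic shift of the starting point, it suffices to treat the sizes $(2,2)$, $(2,1,1)$ and $(1,1,1,1,1)$.

We first prescribe a path and then construct a function for which the algorithm follows it, as Bolte & Pauwels (2022) do for general convex functions. The path goes far at a small total cost by taking many short steps, an idea familiar from Hundal (2004). Here the function must in addition be the Laplace transform of a measure with bounded support.

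Below, $c$ and $C$ are positive constants, and all estimates are for large arguments. Let

$$G(a,z)=\pi^{-1/2}\int_{-1}^1e^{-as^2+zs}ds,\qquad H(u)=\int_0^1e^{-us}ds .$$

Then $H'(u)\sim-u^{-2}$. For $0\le z\le a/2$, the function $G$ and its first derivatives agree with those of $a^{-1/2}\exp\{z^2/(4a)\}$ up to errors $O(e^{-a/2})$. Put

$$t=\tfrac12\log a,\qquad g(a)=2\{a(t+1/t)\}^{1/2}.$$

We have $g'=g/(2a)+(1-t^{-2})/g\sim(t/a)^{1/2}$ and $g''\sim-\frac12t^{1/2}a^{-3/2}$. Since $-G_a/G_z=z/(2a)+1/z$ up to the errors above, on the curve $z=g(a)$ we find

$$G\to1,\qquad G_z\sim(t/a)^{1/2},\qquad-G_a/G_z=(1+\zeta)g',\qquad\zeta\sim1/(2t^3). \tag{5.1}$$

Thus $G$ decreases along the curve, but only to $1$, although $\inf G=0$. Relative changes of size $\eta=o(1/t)$ in $a$ and $z$ produce relative changes $O(t\eta)$ in $G$, $G_a$ and $G_z$, apart from exponentially small errors.

The depth of a point $(u,v)$ below the tangent at $a$ is

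$$\Gamma(a;u,v)=g(a)+g'(a)(u-a)-v.$$

For $0<\eta\le1$ we have

$$\Gamma(a;u,v)\ge c\eta^2\sqrt a\,\max(1,u/a) \tag{5.2}$$

if $v\le g(u)$ and $|\log(u/a)|\ge\eta$. Indeed, the part of the interval between $a$ and $u$ at logarithmic distance at least $\eta/2$ from $a$ has length at least $c\eta\max(a,u)$, and on it $|g'-g'(a)|\ge c\eta/\sqrt a$. The bound (5.2) also holds if $u=a$ and $v\le g(ae^{-\eta})$.

Our coordinates will be $(a,z,u,v)$ or $(a,p,z,u,v)$. Put $a_n=n^{30}$, also for half-integers $n$. A *path* consists of cycles numbered by the large integers $n$, each with at most five steps. A step has an index set $I$, a displacement $d$ vanishing outside $I$, and an end point $\theta$. In cycle $n$ the coordinates $a,p,u$ are to be asymptotic to $a_n$, while $z,v$ lie in $[0,2g(a_n)]$. Thus $t$ is of order $\log n$, and $\theta/a_n\to r$, where $r$ has ones in the coordinates $a,p,u$ and zeros elsewhere.

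For a vector $y$, let $|y|_n$ be its Euclidean norm after the components $a,p,u$ have been multiplied by $a_n$, and the components $z,v$ by $\sqrt{a_n}$. If $\theta$ and $\theta'$ are points in cycles $n$ and $m$, then, since $g(a)/a$ is decreasing,

$$|y\cdot(\theta'-\theta)|\le n|y|_n\,\omega,\qquad\omega=\max(1,a_m/a_n). \tag{5.3}$$

Let $K_0$ be the Laplace transform of a finite measure with bounded support. For a step in cycle $n$ put $\gamma=-\nabla_IK_0(\theta)$, extended by zeros outside $I$. We impose two conditions on each step.

**(B1)** We have $n^{-C}\le|\gamma|\le n^C$ and $\gamma\cdot d\ge n^{-4}|\gamma|_n$.

**(B2)** There are a vector $\beta$ and a string of consecutive points of the path, containing $\theta$, such that:

- $|\beta|_n\le n^4$, and the $I$-part of $\beta$ is a non-negative multiple of $\gamma$;
- $\beta\cdot(\theta'-\theta)$ is zero on the string and at most $-\omega$ at all other points of the path;
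- the steps within the string, together with those into and out of $\theta$, have pairwise disjoint index sets.

Condition (B1) says that $K_0$ is still decreasing at the end of the step. Condition (B2) allows us to stop the step there by an atom which is hardly felt elsewhere on the path.

LEMMA 3. *Under (B1) and (B2) there is a finite measure with bounded support, concentrated on $\{y:r\cdot y<0\}$, whose Laplace transform $R$ satisfies $\nabla_I(K_0+R)(\theta)=0$ for all sufficiently late steps.*

*Proof.* For each step let $e=\gamma/(\gamma\cdot d)$, let $e'$ be the corresponding vector for the next step, and put

$$y=n^2(n^6\beta+e-e').$$

Since $|e|_n\le n^4$ and $|e'|_n\le2n^4$, we have $|y|\le2n^{12}/\sqrt{a_n}\le1$. The $I$-part of $y$ is $\gamma/w$ for a number $w$ with $n^{-C}\le w\le n^C$.

At the other points of the string, $y\cdot(\theta'-\theta)=-n^2$, the contribution coming from $e$ for earlier points and from $e'$ for later ones. There $\omega\le2$. Off the string, (5.3) gives $y\cdot(\theta'-\theta)\le-n^2(n^6-3n^5)\omega$.

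Let $\xi$ be any vector which vanishes outside $I$ and has $|\xi|\le1/a_n$. Then $|\xi\cdot(\theta'-\theta)|\le C\omega$, so at every other point of the path

$$(y+\xi)\cdot(\theta'-\theta)\le-n\omega\le-\max(m,n). \tag{5.4}$$

Dividing the first inequality by $a_m$ and letting $m\to\infty$ shows that $r\cdot(y+\xi)<0$.

Label the steps in cycles $n\ge n_0$ by $i$, choose such a vector $\xi_i$ for each, and define

$$R(\theta)=\sum_iw_i\exp\{(y_i+\xi_i)\cdot(\theta-\theta_i)\}.$$

By (5.4) the series converges at a point of the path preceding cycle $n_0$. Since $|y_i+\xi_i|\le2$, it converges everywhere. The required equation for step $i$ is

$$\xi_i=-w_i^{-1}\sum_{l\ne i}w_l\,(y_l+\xi_l)_{I_i}\exp\{(y_l+\xi_l)\cdot(\theta_i-\theta_l)\}.$$

If step $i$ is in cycle $n$, the right-hand side has norm at most

$$10\,n^C\sum_mm^Ce^{-\max(m,n)}\le1/a_n,$$

provided that $n_0$ is large. The series converges uniformly in the $\xi_l$. The right-hand sides thus define a continuous map of the product of the balls $|\xi_i|\le1/a_n$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. ∎

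*Proof of Theorem 3.* In each case we specify a path and a function $K_0$, and verify (B1) and (B2).

*The sizes $(2,2)$ and $(2,1,1)$.* Let

$$K_0=1+G(a,z)+H(u)+H(v).$$

In cycle $n$ we first move $(a,z)$ to $(a_n,g(a_n))$. We then move $(u,v)$ to the same point, either in one step or with $u$ before $v$.

For the first step, $\Delta z/\Delta a=g'(a_n)\{1+O(1/n)\}$. By (5.1),

$$\gamma\cdot d=G_z\,g'(a_n)\,\Delta a\,\{\zeta+O(1/n)\}\ge c/(nt^2),\qquad|\gamma|_n=O(t).$$

For the other steps, $H'<0$ gives $\gamma\cdot d\ge c|\gamma|_n/n$. In all cases $|\gamma|$ lies between two powers of $n$, so (B1) holds.

For (B2), take whichever of the pairs $(a,z)$ and $(u,v)$ is held fixed during the step. It stands at $(a',g(a'))$, where $a'$ is $a_{n-1}$ or $a_n$. Let the string consist of the points at which it has this value. Let $\beta$ equal $n^3a_n^{-1/2}(-g'(a'),1)$ in this pair and zero elsewhere. Then (B2) follows from (5.2) with $\eta=1/n$.

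*Five groups of size one.* Now $z$ must increase on its own, although $G_z>0$. We add terms which are raised by the steps in $a$ and then push $z$ upwards. The pair $(u,v)$ determines which of these terms is active, and the pair $(a,p)$ provides (B2).

Let phase $j$ consist of the cycles $j^2<n\le(j+1)^2$, and put

$$\alpha_j=a_{j^2},\qquad\lambda_j=\sqrt{\alpha_j},\qquad\delta_j=j^{-2}\lambda_j .$$

Let $\ell_j$ be the affine function with

$$\ell_j(\alpha_j)=g(\alpha_j)-j^{-5/4}\lambda_j,\qquad\ell_j(\alpha_{j+1})=g(\alpha_{j+1}).$$

Its slope $\sigma_j$ satisfies, for $n$ in phase $j$,

$$\sigma_j=g'(\alpha_j)\{1+O(j^{-1/4})\},\qquad\sigma_j(a_n-a_{n-1})\sim30\sqrt t\,\delta_j. \tag{5.5}$$

Cycle $n$ of phase $j$ is as follows.

1. Move $a$ to $a_n$.
2. Move $p$ to $a_{n+1/2}$.
3. Move $z$ to $\ell_j(a_n)+\delta_j$ in the first cycle of the phase, and to $\ell_j(a_n)-\delta_j$ in the others.
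4. In the last cycle of the phase only, move $u$ to $\alpha_{j+1}$ and then $v$ to $g(\alpha_{j+1})$.

Each step has its own coordinate as index set, with one exception. In cycles where $u$ and $v$ do not move, the step in $z$ has $I=\{z,u,v\}$. This will ensure that maximization over $u$ and $v$ leaves them unchanged. By (5.5), the first step in $z$ of a phase is downwards and the others are upwards. All have length at least $\delta_j$.

With $F_j=G_z(\alpha_j,g(\alpha_j))$ and $N_j=j^{3/2}/\lambda_j$, define

$$U_j=\frac{F_j}{N_j}\exp\big[N_j\{\ell_j(a)-z-j^3\,\Gamma(\alpha_j;u,v)\}\big],$$

$$K_0=1+G(a,z)+H(p)+H(u)+H(v)+\sum_{j\ge j_0}U_j .$$

The exponent of $U_j$ is affine in $\theta$. For large $j$ its coefficient vector $y$ has $|y|\le1$ and $r\cdot y=N_j\{\sigma_j-j^3g'(\alpha_j)\}<0$. Also $F_j/N_j\le1$.

Consider a point of cycle $n$ at which $(u,v)\ne(\alpha_j,g(\alpha_j))$. We have

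$$\ell_j(a)-z\le C\sqrt{\log j}\;\lambda_j\max(1,a_n/\alpha_j),$$

whereas (5.2) with $\eta=1/j$ gives $j^3\Gamma\ge cj\lambda_j\max(1,a_n/\alpha_j)$. Hence $U_j\le\exp\{-\max(j^2,n)\}$. This shows that the series converges on the path, and therefore everywhere. It also shows that these terms together make a *negligible* contribution to the gradient, meaning one smaller than every power of $1/n$.

It remains to consider $U_j$ while $(u,v)=(\alpha_j,g(\alpha_j))$. Before the first step in $z$ of phase $j$, its exponent is $-j^{1/4}+o(1)$, so it is negligible too. From the end of that step onwards, (5.5) gives

$$N_jU_j=F_j\{1+O(\sqrt t\,j^{-1/2})\}.$$

At the end of the first step in $z$ we have exactly $N_jU_j=F_j\exp(-j^{-1/2})$, and at the end of the later ones $N_jU_j=F_j\exp(j^{-1/2})$. Throughout the phase, $G_a$ and $G_z$ differ from their values at $(\alpha_j,g(\alpha_j))$ by factors $1+O(t/j)$.

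We can now check (B1). At the end of a step in $a$, (5.1) and (5.5) give

$$\partial_aK_0\le F_j\,g'(\alpha_j)\{-\zeta+O(j^{-1/4})\}\le-c/(t^2a_n).$$

At the end of a step in $p$, $u$ or $v$, the relevant derivative is $H'$ apart from negligible terms. These four kinds of step all increase their coordinate, and $\gamma\cdot d\ge c|\gamma|_n/n$. At the end of a step in $z$,

$$\partial_zK_0=\pm F_j\,j^{-1/2}\{1+o(1)\},$$

with the plus sign for the downward step and the minus sign for the upward ones. Thus $\gamma\cdot d\ge cj^{-5/2}$. Even with the components $u,v$ included, $|\gamma|_n\le Ctj^3$. Since $n\sim j^2$, the second inequality of (B1) follows. In every case $|\gamma|$ lies between two powers of $n$.

For (B2), note that the larger of $a$ and $p$ always equals $h$ of the smaller, where

$$h(s)=(s^{1/30}+\tfrac12)^{30},\qquad h'(a_m)=\{1+1/(2m)\}^{29}.$$

The argument for (5.2) shows that, for distinct $m,m'\in\frac12Z$, the tangent to the concave function $h$ at $a_m$ exceeds $h$ at $a_{m'}$ by at least $cm^{-3}\max(a_m,a_{m'})$.

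Given a point $\theta$ in cycle $n$, let $a_m$ be the smaller of its coordinates $a,p$. Let $\beta$ have the component $n^{7/2}/a_n$ in the larger coordinate, the component $-h'(a_m)n^{7/2}/a_n$ in the smaller, and zeros elsewhere. Let the string consist of the points with the same $(a,p)$ as $\theta$.

At points off the string where $a$ and $p$ are in the same order as at $\theta$, the tangent estimate gives $\beta\cdot(\theta'-\theta)\le-\omega$. Points with the opposite order lie below the graph of $h$, so the estimate covers them too, unless their abscissa is $a_m$. In that case they lie at least $h(a_m)-a_m\ge ca_n/n$ below the graph, which suffices. Finally, after a step in $a$ or $p$ the coordinate just moved is the larger, so the $I$-part of $\beta$ is positive. For all other steps it is zero. This proves (B2).

*Conclusion.* In each case let $K=K_0+R$, with $R$ from Lemma 3. This is the Laplace transform of a measure with bounded support and an atom at $0$. The terms $G$ and $H$ ensure that it is not concentrated on a hyperplane. Since $\nabla_IK=0$ at the end of each late step, (A) holds, and the algorithm started at a late point of the path follows the path.

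Along the path $G\to1$, so $\lim K\ge2$. On the other hand, dominated convergence gives $K(\theta+\tau r)\to1+H(v)$ as $\tau\to\infty$, and $H(v)\to0$ as $v\to\infty$. Hence $\inf K=1$. ∎

*Remark.* Deleting the constant $1$ from $K$ does not change the iterates. The likelihood then stays bounded along the iteration, although its supremum is infinite.

*Example 3.* The distribution $P_n$ is the I-projection of $P_{n-1}$ on the linear family $\{P:E_PX_{I(n)}=0\}$. For the sizes $(2,2)$ we thus have two linear families, each defined by two bounded statistics. Their intersection contains the point mass at $0$, which has finite divergence from $P_0$. Yet the alternating I-projections have no limit point in total variation. The theorem of Csiszár (1975) therefore does not extend from finite sample spaces to finitely many bounded statistics.

We have not decided whether the algorithm can fail with bounded statistics for the sizes $(1,1,1)$ and $(1,1,1,1)$, nor whether Theorem 3 can be made to hold for every starting value.
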